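# Adversarial Learning by Adding Rejected Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adversary who can only test instances against a classifier may still find a cheap way to evade it. Lowd and Meek proved that, for linear classifiers with Boolean features and a unit cost per changed feature, polynomially many queries suffice to come within a factor of two of the cheapest evasion. In this paper, we derive their theorem from a single vector identity. If their local search stopped at too high a cost, some of its rejected queries would have the same sum as an equal number of undetected instances, which no linear classifier allows. The proof needs no lemmas, no case analysis, and no facts about individual weights. With larger search steps, it also improves the factor of two to any constant greater than one.

## 1 Introduction

> "The control of a large force is the same principle as the control of a few men: it is merely a question of dividing up their numbers."
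>
> – Sun Tzu, The Art of War [7]

A spammer whose message is blocked would like to get it through by editing as few words as possible. The filter's weights are hidden, but the spammer can send test messages and see which ones arrive. Similar situations arise in intrusion and fraud detection. In all of them, the defender needs to know how much such tests can accomplish.

Lowd and Meek formalized this question as adversarial classifier reverse engineering (ACRE) [4]. Their main theorem, and the one on which their spam experiments rest, is that Boolean linear classifiers are ACRE 2-learnable under uniform linear cost functions [4, Theorem 4.4]. Their companion result for continuous features has since been simplified and generalized by Nelson et al., whose algorithms search along lines in a real feature space [5]. For discrete features, Stevens and Lowd extended the study to combinations of linear classifiers [6]. We know of no earlier proof of the Boolean theorem that is simpler than the original.

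The original proof compares weights in order to locate one good step for a local search. We instead choose several steps without looking at the weights, and add up the instances they produce.

Several ingredients come from earlier work. The algorithm is Lowd and Meek's, as are the ideas of setting aside the changes that two instances share and grouping changes into disjoint pairs. Summing over a chosen set of failed moves is a standard way to analyze local search, used for example by Arya et al. [1] and by Gupta and Tangwongsan [3]. The fact that a linear classifier cannot separate two equally long lists of vectors with the same sum is known in threshold logic as asummability [2]. Our contribution is to observe that the rejected queries supply such a list directly, so that nothing else is needed.

## 2 Problem Definition

We use the model of [4]. An *instance* is a vector $\mathbf{x}\in\{0,1\}^n$. A *linear classifier* is given by weights $\mathbf{w}\in\mathbb{R}^n$ and a threshold $T\in\mathbb{R}$. It labels $\mathbf{x}$ *positive* (detected) if $\mathbf{w}\cdot\mathbf{x}>T$, and *negative* if $\mathbf{w}\cdot\mathbf{x}\le T$. The weights may have any signs and magnitudes.

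The adversary has an ideal instance $\mathbf{x}^a$. The *changes* of an instance are the features in which it departs from this ideal, and the *uniform linear cost function* counts them:

$$C_x=\{f : x_f\ne x^a_f\},\qquad a(\mathbf{x})=|C_x|.$$

The adversary knows $\mathbf{x}^a$ and one negative instance $\mathbf{x}^-$, but neither $\mathbf{w}$ nor $T$. A *membership query* reveals the label of any one instance. (The model also supplies a positive instance, which we will not need.)

Boolean linear classifiers are *ACRE $k$-learnable* under these costs if some algorithm, using polynomially many membership queries, always returns a negative instance $\mathbf{y}$ such that

$$a(\mathbf{y})\le k\cdot a(\mathbf{x})\quad\text{for every negative instance }\mathbf{x}.$$

The definition in [4] lets the polynomial depend on the encoded sizes of the classifier and the given instances. Our bounds depend only on $n$.

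## 3 Boolean Linear Classifiers

In this section, we first prove the theorem of Lowd and Meek and then show that the same argument handles smaller factors.

### 3.1 Small Moves

We allow two kinds of *move* from an instance $\mathbf{y}$. A *drop* toggles one feature in $C_y$. A *trade* toggles two distinct features in $C_y$ and one feature outside $C_y$. Either kind lowers the cost by one. Algorithm 1 makes moves for as long as it can do so without being detected.

**Algorithm 1** LocalSearch($\mathbf{x}^a,\mathbf{x}^-$)

```
y ← x⁻
while some move from y gives a negative instance y′ do
    y ← y′
end while
return y
```

The idea of the proof is visible in a small example. Let $\mathbf{x}^a=\mathbf{0}$, and suppose the search stops at $\mathbf{y}=(1,1,1,1,1,0,0)$. Could $\mathbf{x}=(0,0,0,0,0,1,1)$ be negative? The difference between the two splits into two trades and a drop. Applying each of these separately to $\mathbf{y}$ gives three rejected queries:

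$$
\begin{array}{r|ccccccc}
\mathbf{y}_1&0&0&1&1&1&1&0\\
\mathbf{y}_2&1&1&0&0&1&0&1\\
\mathbf{y}_3&1&1&1&1&0&0&0\\ \hline
\text{sum}&2&2&2&2&2&1&1
\end{array}
$$

Their sum is $\mathbf{x}+\mathbf{y}+\mathbf{y}$. Three positive instances cannot have the same sum as three negative ones, so $\mathbf{x}$ is positive. We now give the general argument.

**Theorem 3.1** (Lowd and Meek). *Under uniform linear costs, linear classifiers on $\{0,1\}^n$ are ACRE 2-learnable. Algorithm 1 achieves this with at most $n^4$ queries.*

*Proof.* The instance $\mathbf{y}$ is always negative. Its cost starts at no more than $n$ and falls with each iteration. There are at most $n^3$ moves to test at each positive cost and none at cost zero, which gives the query bound.

Let $\mathbf{y}$ be the output, and suppose that $a(\mathbf{y})>2a(\mathbf{x})$ for some negative instance $\mathbf{x}$. Then

$$|C_y\setminus C_x|\;>\;2|C_x|-|C_x\cap C_y|\;\ge\;2|C_x\setminus C_y|.$$

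We can therefore give each feature of $C_x\setminus C_y$ its own two features of $C_y\setminus C_x$, forming a trade. Each remaining feature of $C_y\setminus C_x$ forms a drop. This yields $r\ge1$ moves that partition the features in which $\mathbf{x}$ and $\mathbf{y}$ differ.

Let $\mathbf{y}_i$ be the result of applying only the $i$th move to $\mathbf{y}$. Since the moves form a partition, $\sum_{i=1}^r(\mathbf{y}_i-\mathbf{y})=\mathbf{x}-\mathbf{y}$ in $\mathbb{R}^n$. That is,

$$\mathbf{y}_1+\cdots+\mathbf{y}_r=\mathbf{x}+(r-1)\,\mathbf{y}. \tag{1}$$

Take the dot product with $\mathbf{w}$. Every $\mathbf{y}_i$ is positive, because the algorithm stopped, so the left side exceeds $rT$. Both $\mathbf{x}$ and $\mathbf{y}$ are negative, so the right side is at most $rT$. This is a contradiction. □

The order in which moves are tried plays no role. In particular, the cost guarantee holds for FindBooleanIMAC [4, Algorithm 3], whose last pass rejects every drop and every trade.

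For comparison, the proof in [4] begins with a lemma on two sequences of non-positive numbers, proved by two averaging arguments. To apply it, that proof assigns a signed weight to each change and shows that these weights are non-positive, separately for the current instance and for an optimal one. It then defines a residual threshold and verifies the lemma's three conditions, which includes ruling out the case $C_x\subset C_y$. Equation 1 replaces all of these steps. It does not even require $\mathbf{x}$ to be optimal.

The shorter argument loses nothing in the constant. Let $\mathbf{x}^a=\mathbf{0}$ and $T=-m(2m-1)$, with $2m-1$ features of weight $-m$ and $m$ further features of weight $-(2m-1)$. Changing exactly the features of either group gives a negative instance lying on the threshold. From the first of these instances, a drop raises $\mathbf{w}\cdot\mathbf{y}$ by $m$ and a trade raises it by $1$. Algorithm 1 can therefore stop at cost $2m-1$ when cost $m$ is available.

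### 3.2 Larger Moves

A better factor requires a wider search, but no new idea. For an integer $t\ge1$, a *$t$-move* from $\mathbf{y}$ toggles $j+1$ features in $C_y$ and $j$ features outside $C_y$, for some $0\le j\le t$. Drops and trades are exactly the 1-moves.

**Theorem 3.2.** *For every fixed integer $t\ge1$, linear classifiers on $\{0,1\}^n$ are ACRE $(1+1/t)$-learnable under uniform linear costs. Algorithm 1 with $t$-moves achieves this with at most $n^{2t+2}$ queries.*

*Proof.* Each $t$-move lowers the cost by one, and there are at most $n^{2t+1}$ of them from any instance. The query bound follows as before.

Suppose that the output $\mathbf{y}$ has $a(\mathbf{y})>(1+1/t)\,a(\mathbf{x})$ for some negative instance $\mathbf{x}$, and let $r=a(\mathbf{y})-a(\mathbf{x})$. Then $r\ge1$ and $|C_x\setminus C_y|\le a(\mathbf{x})<rt$. We can thus split $C_x\setminus C_y$ into $r$ groups, possibly empty, of size at most $t$.

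Since $|C_y\setminus C_x|=|C_x\setminus C_y|+r$, we can give each group of size $j$ its own $j+1$ features of $C_y\setminus C_x$, with none left over. The resulting $t$-moves partition the features in which $\mathbf{x}$ and $\mathbf{y}$ differ. Equation 1 therefore holds with every $\mathbf{y}_i$ positive, and taking its dot product with $\mathbf{w}$ gives the same contradiction. □

## 4 Conclusion and Future Work

Lowd and Meek's attack succeeds without learning the weights of the classifier. We have shown that its analysis need not examine them either. The difference between the current instance and any much cheaper one splits into disjoint moves, and a linear classifier that detects the result of each move must also detect the cheaper instance. This gives the factor of two for the original search, and any constant factor above one for a wider search.

We have made no attempt to economize on queries. How few are needed to reach a given factor? And since Equation 1 holds for many different partitions, can that redundancy be used to obtain guarantees when some of the classifier's answers are wrong?

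## References

[1] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for k-median and facility location problems. *SIAM Journal on Computing*, 33(3):544–562, 2004.

[2] C. C. Elgot. Truth functions realizable by single threshold organs. In *Switching Circuit Theory and Logical Design*, pages 225–245. AIEE, 1961.

[3] A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

[4] D. Lowd and C. Meek. Adversarial learning. In *Proceedings of the Eleventh ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, 2005. Theorem and algorithm numbers refer to the version of December 20, 2005.

[5] B. Nelson, B. I. P. Rubinstein, L. Huang, A. D. Joseph, S. J. Lee, S. Rao, and J. D. Tygar. Query strategies for evading convex-inducing classifiers. *Journal of Machine Learning Research*, 13:1293–1332, 2012.

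[6] D. Stevens and D. Lowd. On the hardness of evading combinations of linear classifiers. In *Proceedings of the 2013 ACM Workshop on Artificial Intelligence and Security*, 2013.

[7] Sun Tzu. *The Art of War*, chapter V. Translated by L. Giles, 1910.
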